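# Regression with a Runner-Up Network Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomly assigned network layer is often used to instrument the friendships that form inside it. This paper asks whether observing both layers is enough to learn how friends matter. Each agent ranks $m$ assigned peers in an unrestricted way and befriends the top few. The usual instrument can then have a negative first stage. Unless the peer attribute is binary, every test for a social effect needs, in the worst case, a sample that is exponential in $m$. The problem is removed by recording one more link per agent, to the best peer who was *not* chosen. This link yields a closed-form instrument that is valid, is relevant for every agent, and weights heterogeneous effects nonnegatively. The minimax sample size falls to exact order $m$ for a discrete attribute and $m^2$ for a continuous one, and complete rankings do not improve these orders. When peers are assigned independently across agents, a vector version estimates peer and contextual effects at the root-$n$ rate with no rank condition on link formation.

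*Keywords:* Instrumental Variables; Linear-in-Means Models; Multiplex Networks; Monotonicity; Minimax Testing

*JEL code:* C21, C26, C31, C83.

## 1 Introduction

Much empirical work on social interactions is organized around the linear-in-means model

$$
y_i=\alpha+\beta\sum_{j\ne i}w_{ij}y_j+\sum_{j\ne i}w_{ij}\mathbf x_j^\top\boldsymbol\delta+\mathbf x_i^\top\boldsymbol\gamma+v_i,\tag{1.1}
$$

where $\mathbf W=[w_{ij}]$ is a friendship network, $\beta$ is the peer effect, and $\boldsymbol\delta$ holds the contextual effects. Agents choose their friends, so $\mathbf W$ is usually endogenous. Estrada, Huynh, Jacho-Chávez and Sánchez-Aragón (2026), hereafter EHJS, instrument it with a second, exogenous layer $\mathbf W_0$. Their first stage regresses $\mathbf{WS}$ on $\mathbf W_0\mathbf S$, where $\mathbf S=[\mathbf y,\mathbf X]$. They assume that its coefficient matrix has full rank, and they relate this condition to the overlap between the layers.

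A leading application is random assignment to groups, followed by sorting into friendships within each group (Carrell, Sacerdote and West, 2013). There the overlap is as large as it can be, since every friend is an assigned peer. Is observing the two layers then enough? If it is not, what else should be recorded?

This paper shows that two layers are not enough, and that a third layer with a single link per agent is. The link points to the agent's *runner-up*, the assigned peer who would have been her next friend. The table gives the order of the worst-case number of agents needed to detect a social effect, by any method, when each agent has $m$ assigned peers (Theorem 3).

| Peer attribute | Two layers | With the runner-up | With the full ranking |
|---|---|---|---|
| Two values | $m$ | $m$ | $m$ |
| Finitely many values, at least three | at least $e^{cm}$ | $m$ | $m$ |
| Density bounded above and away from zero | at least $e^{cm}$ | $m^2$ | $m^2$ |

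The upper bounds are attained by an instrument that compares each assigned peer with the person that peer must outrank to become a friend. The instrument is exactly valid even though it is built from endogenous links. Its relevance and monotonicity follow from the fact that friends are chosen by ranking.

The closest work on networks assumes relevance and constant coefficients. Like EHJS, Kuersteiner and Prucha (2020) and Chan et al. (2024) leave link formation unspecified and impose rank conditions. Jochmans (2023) obtains instruments from leave-own-out networks, and Chen (2026) obtains them from the assignment design, in both cases under a rank condition. Hayes and Levin (2024) and Wang and Jadbabaie (2025) show that precision is lost when degrees grow and peer averages concentrate. In the lower bounds below, the number of friends is fixed and their average does not concentrate.

The closest idea comes from outside the network literature. Kirkeboen, Leuven and Mogstad (2016) show that next-best alternatives make instrumental variable estimates interpretable with unordered treatments. Heckman and Pinto (2018) derive monotonicity from revealed preference. Here the instrument is a random choice set, so the next-best alternative is itself affected by the assignment and cannot be treated as a predetermined control. The solution is to apply the recentering of Borusyak and Hull (2023) one peer at a time. I know of no earlier result that determines what next-best information is worth in sample size.

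Section 2 describes the data. Section 3 presents the model and the identification results, Section 4 covers estimation, and Section 5 discusses limitations. Appendix A proves the theorems and Appendix B collects auxiliary results.

## 2 Background

### 2.1 The Runner-Up Layer

Agent $i$ is assigned a *menu* $M_i$ of $m$ peers. She ranks them and befriends the best $q$, where $1\le q<m$. Row $i$ of $\mathbf W_0$ puts weight $1/m$ on each assigned peer, and row $i$ of $\mathbf W$ puts weight $1/q$ on each friend. Links are directed, and friends are recorded in rank order. The third layer links $i$ to the peer of rank $q+1$.

The *pivot* of $j\in M_i$ is the peer ranked $q$th in $M_i\setminus\{j\}$. Thus $j$ is a friend exactly when $j$ outranks its pivot. The pivot of a friend is the runner-up, and the pivot of anyone else is the last friend. For example, let $q=2$ and let the ranking be A, B, C, D, E. Then A and B have pivot C, while C, D and E have pivot B.

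Like the price in a Vickrey (1961) auction, the pivot of $j$ does not depend on $j$. Two layers reveal the pivots of the rejected peers. The third layer reveals the pivot of the friends.

### 2.2 An Example

Ordinary homophily can reverse the first stage. Let $q=1$, let the attribute $x$ be the ability quartile, and let $d$ be the quartile of the chosen friend. Students in the top quartile rank peers as $4\succ3\succ2\succ1$. Students in the third quartile rank them as $3\succ4\succ2\succ1$. The two lower quartiles have the mirror-image rankings.

With quartile probabilities $p_a$, a third-quartile student has
$$E[d]=3+(1-p_3)^m-2(p_1+p_2)^m-p_1^m.$$
Setting $p_a\propto e^{sa}$ and differentiating at $s=0$ gives the covariance of $d$ with the menu total. The covariance with the menu average is therefore

$$
\frac{2^{m+2}+3-3^{m-1}}{8\cdot4^{m-1}}\ \text{ for inner quartiles},\qquad
\frac{3^m+2^{m+1}+3}{8\cdot4^{m-1}}\ \text{ for outer quartiles},
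$$

where the second expression is obtained in the same way. The first is negative for every $m\ge7$. Suppose the effect of $d$ is 1 in the outer quartiles and 4 in the inner ones. The estimand from instrumenting $\mathbf{Wx}$ with $\mathbf W_0\mathbf x$ then tends to $-1/2$ as $m$ grows, although every effect is positive.

## 3 The Model

Consider first one predetermined attribute $x$, such as ability or a baseline outcome. Its distribution $F$ is nondegenerate and has bounded support with endpoints $L<H$. Agent $i$ has an unobserved type $T_i$ and gives peer $j$ a utility $u_{ij}$.

**Assumption 1.** Given $T_i$, the pairs $(x_j,u_{ij})$, $j\in M_i$, are independent and identically distributed, $x_j$ has distribution $F$, and $u_{ij}$ has a continuous distribution. Peers are ranked by utility.

**Assumption 2.** The outcome is $y_i=g_i(d_i)$, where $d_i=\sum_jw_{ij}x_j$. The function $g_i$ is determined by $T_i$ and is uniformly bounded on $[L,H]$.

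Assumption 1 expresses random assignment. The joint distribution of attribute and utility is otherwise free and may differ across types. Assumption 2 is the exclusion restriction on $\mathbf W_0$. The function $g_i$ absorbs own covariates and the error, and it may be related to the agent's preferences in any way. Model (1.1) with $\beta=0$ and one attribute is a special case. Simultaneous outcomes are treated in Section 4.1.

Drop the index $i$. Let $t_j$ be the attribute of the pivot of $j$, let $x_R$ be that of the runner-up, and let $d_{-j}$ be the value $d$ would take if $j$ were removed from the menu. Then

$$
d-d_{-j}=\mathbb 1\{j\text{ is a friend}\}\,(x_j-x_R)/q.\tag{3.1}
$$

A *contrast* is a bounded function $\phi(x;t)$ on $[L,H]^2$ with $\int\phi(x;t)\,dF(x)=0$ and $(x-t)\phi(x;t)\ge0$. The main example is

$$
\phi(x;t)=F^\circ(t)-h(x,t),\tag{3.2}
$$

where $h(x,t)=\mathbb 1\{x<t\}+\tfrac12\mathbb 1\{x=t\}$ and $F^\circ(t)=\int h(x,t)\,dF(x)$. The *runner-up instrument* is

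$$
z=\sum_{j\in M}\phi(x_j;t_j).\tag{3.3}
$$

Call an instrument $\zeta$ *sign-preserving* if, for every type, $E[\zeta\mid T]=0$ and $E[\zeta g(d)\mid T]\ge0$ for all bounded nondecreasing $g$. This is a form of stochastic monotonicity (Small et al., 2017). It makes the estimand an average causal response in the sense of Angrist and Imbens (1995).

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every contrast, $E[z\mid T]=0$ and*

$$
E[zy\mid T]=E\Big[\sum_{j\text{ friend}}\phi(x_j;x_R)\{g(d)-g(d_{-j})\}\;\Big|\;T\Big].\tag{3.4}
$$

*Hence $z$ is sign-preserving. With the contrast (3.2), the first stage $\pi(T)=E[zd\mid T]$ is strictly positive for every type.*

With (3.2), the estimand $\delta^*=E[zy]/E[zd]$ is therefore a convex average of the slopes $\{g(d)-g(d_{-j})\}/(d-d_{-j})$. Each slope is the effect of exchanging a friend for the runner-up. If $g_i(d)=\alpha_i+\delta_id$, then $\delta^*=E[\pi(T_i)\delta_i]/E[\pi(T_i)]$, and every agent has positive weight.

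The identity (3.4) uses only (3.1) and the fact that $(t_j,d_{-j})$ does not depend on peer $j$. It remains true if $q$ varies with the type. It also remains true if preexisting contacts outside $\mathbf W_0$ compete in the same ranking, with the sum taken over assigned friends.

Little strength is lost when the usual instrument works. Let $F$ be uniform on $[0,1]$ and let utilities be independent of attributes. Each term in (3.3) has variance $1/6$. Only the terms of ranks $q$ and $q+1$ are correlated, with covariance $-1/12$. Thus $\operatorname{var}(z)=(m-1)/6$, while (3.4) gives $E[zd]=1/12$. The first-stage $R^2$ is $q/\{2(m-1)\}$, compared with $q/m$ for $\mathbf W_0\mathbf x$.

### 3.1 Monotonicity Failure

One might try to repair the example of Section 2.2 by transforming the attribute before averaging it over $\mathbf W_0$. At most one transformation, up to scale, works for large menus.

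**Theorem 2.** *Let Assumption 1 hold with $q$ fixed. Let $\zeta=\sum_{j\in M}f(x_j)$, where $f$ is bounded, has mean zero under $F$, and is not almost surely zero.*

*(a) Suppose $L$ and $H$ are atoms and $f$ is almost surely a positive multiple of*
$$\mathbb 1\{x=H\}/F\{H\}-\mathbb 1\{x=L\}/F\{L\}.$$
*Then $\zeta$ is sign-preserving for all $m$.*

*(b) In every other case there is $c>0$ such that, for all large $m$, some type has $E[\zeta d\mid T]\le-c$.*

In particular, the centered instrument $\mathbf W_0\mathbf x$ is sign-preserving for all large $m$ if and only if $F$ is concentrated on its two endpoints and its mean.

### 3.2 Identification Failure

Theorem 2 concerns one family of instruments. The next result covers all procedures.

Suppose that $F$ is known, outcomes lie in $[0,1]$, and $n$ independent agents are drawn from a population of types satisfying Assumptions 1 and 2. For each agent the researcher observes the outcome, the attributes of all $m$ peers, and the top $r$ peers in order. The two layers correspond to $r=q$, the runner-up to $r=q+1$, and the full ranking to $r=m$. Fix $\nu\in(0,1/8)$ and consider

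$$
\mathcal H_0:\ \text{every }g_i\text{ is constant},\qquad
\mathcal H_1:\ \text{every }g_i\text{ is nondecreasing and }E[\operatorname{var}(y\mid T)]\ge\nu .
$$

Under $\mathcal H_1$, better friends never hurt, and the assignment accounts for a fixed amount of outcome variance. Let $N_r(m)$ be the least $n$ for which some test has both error probabilities at most $1/4$, uniformly over populations in $\mathcal H_0$ and $\mathcal H_1$.

**Theorem 3.** *Fix $F$, $q$ and $\nu$. The following hold for all large $m$, with constants that depend only on $(F,q,\nu)$.*

*(a) If $F$ has two support points, then $N_r(m)\asymp m$ for $q\le r\le m$.*

*(b) If $F$ has at least three support points, then $N_q(m)\ge e^{cm}$ for some $c>0$.*

*(c) Let $q+1\le r\le m$. Then $N_r(m)=O(m^2)$ for every $F$. If $L$ and $H$ are atoms, then $N_r(m)\asymp m$. If $F$ has a density on $[L,H]$ that is bounded above and away from zero, then $N_r(m)\asymp m^2$.*

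The mechanism in (b) is easiest to see with $q=1$ and $x\in\{-1,0,1\}$. Every agent prefers a rare good match among the middle peers. Failing that, half of the agents choose a low peer and half choose a high peer. A good match raises exposure for the first half and lowers it for the second, so the effects cancel in the data. The two layers do not show which half a well-matched agent belongs to, whereas her runner-up often does.

In this example the alternative may be taken to be $y=1+d$ for the first half and $y=d$ for the second. The exponential bound therefore applies even to testing $\delta=0$ against $\delta=1$ with a constant coefficient and independent errors. Complete overlap between the layers gives no useful guarantee of relevance. The construction adapts the known non-uniqueness of random utility representations (Fishburn, 1998; Turansick, 2022).

## 4 Runner-Up Estimation

Suppose that $n$ agents are assigned to groups of fixed size $m+1$, and that each agent's menu consists of the other members of her group. The distribution $F$ is unknown.

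**Step One.** For each agent, set $t_{ij}$ equal to the runner-up's attribute if $j$ is a friend, and to the last friend's attribute otherwise.

**Step Two.** Let $\widehat\phi(x;t)=n^{-1}\sum_lh(x_l,t)-h(x,t)$ and $\widehat z_i=\sum_{j\in M_i}\widehat\phi(x_j;t_{ij})$.

**Step Three.** Regress $y_i$ on a constant and $d_i$, with $\widehat z_i$ as the instrument:

$$
\widehat\delta=\frac{\sum_i\widehat z_i(y_i-\bar y)}{\sum_i\widehat z_i(d_i-\bar d)}.
$$

With $\phi$ as in (3.2), define $e_i=y_i-E[y]-\delta^*(d_i-E[d])$ and $a(x)=-E[e_i\sum_{j\in M_i}\phi(x;t_{ij})]$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let the groups be independent and identically distributed with exchangeable members. Then*
$$\sqrt n(\widehat\delta-\delta^*)\overset{d}{\to}N\big(0,\sigma^2/E[zd]^2\big),$$
*where $(m+1)\sigma^2$ is the variance of the group total of $z_ie_i+a(x_i)$.*

#### Standard Errors Calculation

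Let $\widehat e_i$ be the residuals from Step Three, and let $\widehat a(x)=-n^{-1}\sum_i\widehat e_i\sum_{j\in M_i}\widehat\phi(x;t_{ij})$. A valid standard error is

$$
\Big[\sum_{\text{groups}}\Big(\sum_{i\in\text{group}}\{\widehat z_i\widehat e_i+\widehat a(x_i)\}\Big)^2\Big]^{1/2}\Big/\;\Big|\sum_i\widehat z_i(d_i-\bar d)\Big|.
$$

### 4.1 Simultaneous Outcomes

The construction extends to $\beta$ when menus are drawn independently across agents, as when a platform recommends random accounts to each user. Let $\mathbf s_j=(y_j,\mathbf x_j^\top)^\top\in\mathbb R^p$ and $\mathbf d_i=\sum_jw_{ij}\mathbf s_j$. The next assumption replaces Assumptions 1 and 2.

**Assumption 3.** Outcomes solve $y_i=\alpha_i+\mathbf d_i^\top\boldsymbol\theta_i$, where $\boldsymbol\theta_i=(\beta_i,\boldsymbol\delta_i^\top)^\top$. The values $(\alpha_i,\boldsymbol\theta_i,\mathbf x_i)$ are nonrandom and uniformly bounded, with $|\beta_i|\le b<1$. Each agent has a fixed strict ranking of the others. Menus are independent, and each consists of $m$ independent uniform draws from the other agents, counted with multiplicity. The numbers $m$ and $q$ are fixed.

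In (1.1), $\alpha_i=\alpha+\mathbf x_i^\top\boldsymbol\gamma+v_i$. Errors, covariates and rankings may be related in any way.

A vector contrast can be built from random simplices, as in the depth of Liu (1990). For $\mathbf a_0,\dots,\mathbf a_p,\mathbf t\in\mathbb R^p$, let $c_l$ be $(-1)^l$ times the determinant with columns $\mathbf a_k-\mathbf t$, $k\ne l$. Put

$$
\lambda_l=c_l\big\{(\min_kc_k)_+-(\min_k(-c_k))_+\big\}\ge0 .
$$

Let $\omega_F(\mathbf s;\mathbf t)$ be the mean of $\lambda_0$ when $\mathbf a_0=\mathbf s$ and $\mathbf a_1,\dots,\mathbf a_p$ are independent draws from a distribution $F$. Let $F_{-i}$ be the empirical distribution of $\mathbf s_j$, $j\ne i$, and let $\mathbf t_{ij}$ be the value of $\mathbf s$ at the pivot of $j$. Define

$$
\mathbf z_i=\sum_{j\in M_i}\omega_{F_{-i}}(\mathbf s_j;\mathbf t_{ij})(\mathbf s_j-\mathbf t_{ij}),\qquad
\widehat{\boldsymbol\theta}=\Big(\sum_i\mathbf z_i\mathbf d_i^\top\Big)^{-1}\sum_i\mathbf z_iy_i .
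$$

Let $E^*$ average over a fresh menu for agent $i$, with all the $\mathbf s_j$ held at their realized values. Her first-stage matrix is $\boldsymbol\Omega_i=E^*[\mathbf z_i\mathbf d_i^\top]$. Finally, for independent draws $\mathbf a_1,\dots,\mathbf a_m$ from $F$, let

$$
\kappa(F)=\min_{\|\mathbf e\|=1}E\Big[\min_{k\ne l}\omega_F(\mathbf a_k;\mathbf a_l)\{\mathbf e^\top(\mathbf a_k-\mathbf a_l)\}^2\Big].
$$

**Theorem 5.** *Let Assumption 3 hold.*

*(a) For every ranking, $\boldsymbol\Omega_i$ is symmetric and its eigenvalues are at least $\kappa(F_{-i})$. Moreover, $\kappa(F)>0$ whenever $F$ has a density and bounded support.*

*(b) If the empirical distribution of the $\mathbf s_i$ converges weakly, in probability, to a distribution with a density, then*

$$
\widehat{\boldsymbol\theta}=\Big(\sum_i\boldsymbol\Omega_i\Big)^{-1}\sum_i\boldsymbol\Omega_i\boldsymbol\theta_i+O_p(n^{-1/2}).
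$$

With constant coefficients, $\widehat{\boldsymbol\theta}$ is root-$n$ consistent for $(\beta,\boldsymbol\delta)$. The rank condition is replaced by a condition on the marginal distribution of $(y_i,\mathbf x_i)$, in which no link appears. The result needs no exogenous covariate, and it allows $\beta\boldsymbol\gamma+\boldsymbol\delta=\mathbf 0$.

## 5 Discussion

Random assignment makes an exogenous layer a valid instrument, but choice within that layer can make it misleading or almost uninformative. Asking each respondent for one more name restores relevance and monotonicity. By Theorem 3, further names cannot improve the order of the worst-case sample size.

The results require one-sided choice, a ranking and a number of friends that do not change with the menu, and an accurately reported runner-up who has no direct effect on the outcome. Under mutual consent, removing a peer can start a chain of rematching, and (3.1) can fail. Theorem 5 gives a rate but no limiting distribution, and it does not cover simultaneous outcomes within closed groups. These extensions, and numerical evidence on small samples, remain open.

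## Appendix A. Proofs of Main Results

Several proofs sort peers into ordered classes. The class is drawn independently for each peer given its attribute, and ties are broken at random. Such rankings satisfy Assumption 1. Members of the top class are called *favorites*.

If $K$ is binomial with parameters $(m,p)$, then

$$
\Pr(K<q)\le2^qE[2^{-K}]\le2^qe^{-mp/2}.\tag{A.1}
$$

**Proof of Theorem 1.** Condition on $T$. The pair $(t_j,d_{-j})$ is a function of the peers other than $j$, so it is independent of $x_j$. Hence
$$E[\phi(x_j;t_j)]=0\quad\text{and}\quad E[\phi(x_j;t_j)g(d_{-j})]=0.$$
Subtract the second identity from $E[\phi(x_j;t_j)g(d)]$, sum over $j$, and use (3.1). This gives (3.4). If $g$ is nondecreasing, both factors of each summand weakly share the sign of $x_j-x_R$, so $z$ is sign-preserving.

The contrast (3.2) equals $F^\circ(t)$ for $x>t$ and $F^\circ(t)-1$ for $x<t$. Since $0<F^\circ(x_R)<1$ almost surely, it remains to show that some friend's attribute differs from $x_R$ with positive probability.

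Let $G$ be the distribution function of utility. Relative to $q+1$ independent pairs, the top $q+1$ pairs have density proportional to $G(u_{q+1})^{m-q-1}$ on the region $u_1>\dots>u_{q+1}$. This density is positive almost everywhere on that region. Under independent sampling, the event that the $q+1$ attributes are not all equal has positive probability. The event is symmetric, so its intersection with the ordered region also has positive probability. ∎

**Proof of Theorem 2.** In (a), $\phi(x;t)=f(x)$ is a contrast, so Theorem 1 applies.

For (b), suppose that $f\le0$ almost surely on $\{x<H\}$ and $f\ge0$ almost surely on $\{x>L\}$. Then $f$ vanishes between the endpoints, and having mean zero puts it in case (a). After reflecting $x$ and changing the sign of $f$ if necessary, we may therefore choose $t<H$ such that $A=\{x\le t:f(x)>0\}$ has positive mass. Put $I=\int_Af\,dF>0$, take $t<t_0\le t'<H$, and let $B=[t',H]$.

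Make each peer in $A$ a favorite with probability $\eta/m$. Rank the peers in $B$ next, and all others last. Since $d_{-1}$ is independent of $x_1$,

$$
E[\zeta d]=mE[f(x_1)(d-d_{-1})].
$$

Let $\epsilon_m$ be the probability that fewer than $q$ of peers $2,\dots,m$ lie in $B$. It is exponentially small by (A.1).

Suppose peer 1 is a favorite. With probability at least $1-\eta-\epsilon_m$, there is no other favorite and peer 1 displaces a member of $B$. This case contributes at most

$$
\frac{\eta I}{q}\big\{-(t_0-t)(1-\eta-\epsilon_m)+(H-L)(\eta+\epsilon_m)\big\}.
$$

Suppose peer 1 is a friend but not a favorite. Outside the event of probability $\epsilon_m$, both peer 1 and its pivot lie in $B$. Peer 1 is a friend with probability $q/m$, so this case contributes at most
$$\|f\|_\infty\{H-t'+m\epsilon_m(H-L)\}.$$
Choose $\eta$ small, then $t'$ close to $H$, and then $m$ large. The total is below a negative constant. ∎

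**Proof of Theorem 3.**

*Step 1: upper bounds.* Let $\phi$ be a contrast with $\int\phi(x;t)^2dF(x)\le V$ for all $t$. Condition on $T$ and apply Lemma B.1 to $\xi_j=\phi(x_j;t_j)$.

For $l\ne j$, let $\xi_j'$ be the value of $\xi_j$ after pair $l$ is resampled. The pivot of $j$ can change only if $l$ is among the top $q$ of $M\setminus\{j\}$ before or after resampling. This event has probability at most $2q/(m-1)$. The event and the two pivots are jointly independent of $x_j$. Thus

$$
E[(\xi_j-E_l\xi_j)^2]=\tfrac12E[(\xi_j-\xi_j')^2]\le\frac{4qV}{m-1}.
$$

The term $l=j$ is at most $V$. Hence $E[z^2]\le5qmV$.

The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) states that a function $Y$ of independent coordinates satisfies $\operatorname{var}(Y)\le\sum_jE[(Y-Y_j)^2]$ whenever $Y_j$ does not depend on coordinate $j$. Apply it given $T$. Since $0\le g\le1$, under $\mathcal H_1$ it gives

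$$
E\sum_j|g(d)-g(d_{-j})|\ge\nu.\tag{A.2}
$$

If $L$ and $H$ are atoms, multiply (3.2) by $2/\min(F\{L\},F\{H\})$. The resulting contrast has absolute value at least one for $x\ne t$, and $V$ does not depend on $m$. By (3.4) and (A.2), $E[zy]\ge\nu$ under $\mathcal H_1$.

For general $F$, let $D(t)=F^\circ(t)\{1-F^\circ(t)\}$ and $\epsilon=\nu/(16qm)$. Divide (3.2) by $\max\{\epsilon,D(t)\}$. Since $h$ takes values in $[0,1]$, its variance is at most $D(t)$, so we may take $V=1/\epsilon$. The contrast has absolute value at least one when $x\ne t$ and $D(t)\ge\epsilon$.

For $x\sim F$, each of $\Pr(F^\circ(x)<2\epsilon)$ and $\Pr(1-F^\circ(x)<2\epsilon)$ is at most $4\epsilon$. A union bound gives $\Pr(D(x_R)<\epsilon)\le8m\epsilon$. The sum in (A.2) is at most $q$, so under $\mathcal H_1$
$$E[zy]\ge\nu-8qm\epsilon=\nu/2.$$

In both cases $E[zy]=0$ under $\mathcal H_0$. Reject when the sample mean of $zy$ exceeds $\nu/4$. By Chebyshev's inequality, both error probabilities are at most $80qmV/(n\nu^2)$. This proves the upper bounds in (c).

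If $F$ has two support points, (3.2) equals $(\mathbb 1\{x=H\}-F\{H\})/2$ for either value of the pivot. The test then needs no runner-up, which proves the upper bound in (a).

*Step 2: the exponential bound.* A test with the required error probabilities forces total variation distance at least $1/2$ between the sample distributions under any null and any alternative.

Choose support points $a_1<a_2<a_3$ and $0<\epsilon<\min(a_2-a_1,a_3-a_2)/(2q)$. Let $A_l=[a_l-\epsilon,a_l+\epsilon]$. Make each peer in $A_2$ a favorite with probability $\lambda/m$. The number $K$ of favorites is asymptotically Poisson, so $\lambda$ can be chosen to give $\Pr(K\ge q)\to1/2$.

Half of the agents are *low* and rank $A_1$ directly after the favorites. The others are *high* and rank $A_3$ there. All remaining peers come last. Define outcomes by

| | Low agents | High agents |
|---|---|---|
| Alternative | $g(d)=\mathbb 1\{d\ge a_2-\epsilon\}$ | $g(d)=\mathbb 1\{d>a_2+\epsilon\}$ |
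| Null | $g=0$ | $g=1$ |

Condition on the attributes and on the set of favorites. Suppose the menu has at least $q$ peers in each of $A_1$ and $A_3$.

If $K<q$, a low agent has $d<a_2-\epsilon$ and a high agent has $d>a_2+\epsilon$. The two models then give the same friends and the same outcome.

If $K\ge q$, the ranked friends are a uniformly random ordered $q$-tuple of favorites, whether the agent is low or high. Under the alternative, $y$ indicates that she is low. Under the null, $y$ indicates that she is high. In both models $y$ is a fair coin independent of the ranked friends.

The observed data therefore have the same conditional distribution in the two models. Let $p=\min\{F(A_1),F(A_3)\}$. By (A.1), their total variation distance is at most $2^{q+1}e^{-mp/2}$ for one agent, and at most $n$ times this for the sample. Under the alternative $\operatorname{var}(y\mid T)\to1/4$, so it belongs to $\mathcal H_1$ for large $m$. This proves (b).

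*Step 3: the lower bound of order $m$.* Suppose $p=F\{L\}>0$. Apply Lemma B.2 with a single type, having
$$\tau=L,\qquad\eta(x)=(\lambda/m)\mathbb 1\{x>L\},\qquad\lambda=(\log2)/(1-p).$$
If $K$ peers have attribute $L$, then $\psi=(1-\lambda/m)^{m-K}\mathbb 1\{K\ge q\}$.

The first factor is $(\lambda/m)$-Lipschitz in $K$, and $\operatorname{var}(K)\le m$. Together with (A.1), this gives $\operatorname{var}(\psi)=O(1/m)$ and $E[\psi]\to1/2$. The alternative in the lemma has $E[\operatorname{var}(y\mid T)]\to1/8>\nu$. Hence $N_r(m)\ge N_m(m)\ge cm$. This completes (a) and the case of atoms in (c).

*Step 4: the lower bound of order $m^2$.* Rescale the support to $[0,1]$ and write $\|\cdot\|$ for the $L^2$ norm. Let $K_l$ count the peers in $I_l=((l-1)/m,l/m]$. These counts have uniformly bounded fourth moments.

Let $\mathcal E_l$ be the event that the $q$ smallest attributes have mean at most $l/(qm)$. By (A.1) and the lower bound on the density, $\|1-\mathbb 1_{\mathcal E_l}\|\le Ce^{-cl}$ for constants $c,C>0$. Put $J=\lceil c^{-1}\log m\rceil$ and $K=K_1+\dots+K_J$.

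The main type has $\tau=J/(qm)$ and $\eta(x)=(\lambda/m)\mathbb 1\{x>J/m\}$, with $\lambda=\log2$. Set $b_m=(1-\lambda/m)^m$ and $s=\lambda/(m-\lambda)$. Given the menu, this type has $y=0$ with probability $\psi_0=b_m(1+s)^K\mathbb 1_{\mathcal E_J}$. Since $sK$ is bounded, a second-order expansion gives

$$
\|\psi_0-b_m-b_msK\|\le C(s^2J^2+e^{-cJ})=O(1/m).
$$

Rare additional types will cancel most of the linear term. For $l=2,\dots,J$, let type $l$ have $\tau=(l-1)/(qm)$ and $\eta(x)=l^{-2}\mathbb 1\{x\in I_l\}$. It has $y=0$ with probability $\psi_l=(1-l^{-2})^{K_l}\mathbb 1_{\mathcal E_{l-1}}$, and

$$
\|\psi_l-1+l^{-2}K_l\|\le C(l^{-4}+e^{-cl}).
$$

Mix the main type and the types $l$ in proportions $1$ and $\mu_l=b_msl^2$. In $\psi_0+\sum_l\mu_l\psi_l$, the linear terms in $K_2,\dots,K_J$ cancel. Apart from a constant, what remains has norm at most

$$
b_ms\|K_1\|+O(1/m)+Cs\sum_{l\ge2}(l^{-2}+l^2e^{-cl})=O(1/m).
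$$

Also $\sum_l\mu_l=O(J^3/m)\to0$. The mixture therefore has $\operatorname{var}(\psi)=O(m^{-2})$ and $E[\psi]\to1/2$. The alternative in Lemma B.2 again has $E[\operatorname{var}(y\mid T)]\to1/8$. The lemma gives $N_r(m)\ge N_m(m)\ge c'm^2$. ∎

**Proof of Theorem 4.** For a bounded agent-level variable $Y_i$,

$$
\frac1n\sum_i\widehat z_iY_i=\frac1{n^2}\sum_{i,l}Y_i\sum_{j\in M_i}\{\phi(x_j;t_{ij})-\phi(x_l;t_{ij})\}.
$$

This is a V-statistic of order two in the groups, with a bounded kernel. Its Hoeffding (1948) decomposition is
$$\frac1n\sum_i\{z_iY_i+a_Y(x_i)\}+O_p(1/n),$$
where $a_Y(x)=-E[Y_i\sum_j\phi(x;t_{ij})]$ has mean zero under $F$.

Taking $Y_i=1$ shows that the sample mean of $\widehat z_i$ is $O_p(n^{-1/2})$. Taking $Y_i=d_i$ then shows that $n^{-1}\sum_i\widehat z_i(d_i-\bar d)$ converges to $E[zd]$, which is positive by Theorem 1. Now

$$
\widehat\delta-\delta^*=\frac{\sum_i\widehat z_i(e_i-\bar e)}{\sum_i\widehat z_i(d_i-\bar d)},
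$$

with $\bar e=O_p(n^{-1/2})$ and $E[ze]=0$. Taking $Y_i=e_i$ and applying the central limit theorem to the group totals proves the claim.

By the Glivenko–Cantelli theorem and its version with bounded weights, $\widehat\phi$ and $\widehat a$ converge uniformly. Also $\max_i|\widehat e_i-e_i|=o_p(1)$. The law of large numbers then justifies the standard error. ∎

**Proof of Theorem 5.** (a) The $c_l$ are the first-row cofactors of a $(p+1)\times(p+1)$ matrix whose last $p$ rows have columns $\mathbf a_l-\mathbf t$. Hence $\sum_lc_l(\mathbf a_l-\mathbf t)=\mathbf 0$, and so $\sum_l\lambda_l(\mathbf a_l-\mathbf t)=\mathbf 0$.

Permuting the points permutes the $c_l$ and multiplies them all by the sign of the permutation. It therefore only permutes the $\lambda_l$. When all $p+1$ points are independent draws from $F$, symmetry gives

$$
\int\omega_F(\mathbf s;\mathbf t)(\mathbf s-\mathbf t)\,dF(\mathbf s)=E[\lambda_0(\mathbf a_0-\mathbf t)]=\mathbf 0 .
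$$

A fresh menu consists of independent draws from $F_{-i}$. The first paragraph of the proof of Theorem 1 therefore gives $E^*[\mathbf z_i]=\mathbf 0$ and

$$
\boldsymbol\Omega_i=\frac1qE^*\sum_{j\text{ friend}}\omega_{F_{-i}}(\mathbf s_j;\mathbf s_R)(\mathbf s_j-\mathbf s_R)(\mathbf s_j-\mathbf s_R)^\top .
$$

In $\mathbf e^\top\boldsymbol\Omega_i\mathbf e$, each summand is at least the minimum over ordered pairs in the menu. This proves the eigenvalue bound.

Now let $F$ have a density. For $F$-almost every $\mathbf t$, the point $\mathbf t$ is a Lebesgue density point of the set where that density is positive. Every nonempty open cone with vertex $\mathbf t$ then has positive mass.

Fix such a $\mathbf t$ and any $\mathbf s\ne\mathbf t$. Consider the event that $\mathbf a_1-\mathbf t,\dots,\mathbf a_p-\mathbf t$ are linearly independent and that $\mathbf t-\mathbf s$ is a strictly positive combination of them. It contains a product of nonempty open cones, so it has positive probability. On this event the linear relation among the $p+1$ vectors is unique up to scale, and all the $c_l$ have the same strict sign. Thus $\omega_F(\mathbf s;\mathbf t)>0$.

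For each unit vector $\mathbf e$, the integrand defining $\kappa(F)$ is therefore positive almost surely. Its mean is continuous in $\mathbf e$, so $\kappa(F)>0$.

(b) On bounded sets $\lambda_0$ is Lipschitz. Hence $\kappa$ is continuous under weak convergence of distributions on a common bounded set. By (a), the smallest eigenvalue of $n^{-1}\sum_i\boldsymbol\Omega_i$ exceeds a positive constant with probability tending to one.

Regard $\mathbf z_i$ and $\mathbf d_i$ as functions of the menu and the outcome vector. The identities of friends and pivots depend on the menu alone. The entries of $\mathbf z_i\mathbf d_i^\top$ and $\mathbf z_i(\alpha_i+\mathbf d_i^\top\boldsymbol\theta_i)$ therefore satisfy the conditions of Lemma B.3. It follows that

$$
\sum_i\mathbf z_i\mathbf d_i^\top=\sum_i\boldsymbol\Omega_i+O_p(\sqrt n),\qquad
\sum_i\mathbf z_iy_i=\sum_i\boldsymbol\Omega_i\boldsymbol\theta_i+O_p(\sqrt n).
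$$

The $\boldsymbol\Omega_i$ and $\boldsymbol\theta_i$ are bounded, so the result follows. ∎

## Appendix B. Auxiliary Results

The first lemma is a form of the variance bound for discrete divergences; see Decreusefond and Halconruy (2019).

**Lemma B.1.** *Let $\xi_1,\dots,\xi_N$ be square-integrable functions of $N$ independent coordinates, and let $E_l$ integrate out coordinate $l$. If $E_j\xi_j=0$ for all $j$, then*
$$E\Big[\Big(\sum_j\xi_j\Big)^2\Big]\le\sum_{j,l}E[(\xi_j-E_l\xi_j)^2].$$

*Proof.* The operators $P_l=I-E_l$ are commuting orthogonal projections, and $P_j\xi_j=\xi_j$. Hence
$$E[\xi_j\xi_l]=E[(P_l\xi_j)(P_j\xi_l)]\le\tfrac12E[(P_l\xi_j)^2+(P_j\xi_l)^2].$$
Sum over $j$ and $l$. ∎

For the next lemma, an agent of *type $(\eta,\tau)$* makes a peer with attribute $x$ a favorite with probability $\eta(x)$, where $\eta(x)=0$ for $x\le L+q(\tau-L)$. She ranks favorites first and has $g(d)=\mathbb 1\{d>\tau\}$. Within each class she prefers lower attributes. This ranking satisfies Assumption 1 with
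$$u=2\cdot\mathbb 1\{\text{favorite}\}-F(x-)-UF\{x\},$$
where $U$ is an independent uniform variable.

**Lemma B.2.** *Take any mixture of such types. Let $\psi$ be its probability of $y=0$ given the attributes in the menu, and suppose $\bar\psi=E[\psi]\in(0,1)$. Let $P_1$ be the population in which half of the agents come from the mixture, while the other half have no favorites and $g=1$. There is a population $P_0\in\mathcal H_0$ such that any test between $P_0$ and $P_1$ with both error probabilities at most $1/4$ needs*

$$
n\ge(2\log2)\,\bar\psi(1-\bar\psi)/\operatorname{var}(\psi),
$$

*even when full rankings are observed.*

*Proof.* Let $\Lambda$ be the distribution of the fully ranked attribute vector for an agent with $\eta=0$. If an agent from the mixture has a favorite, then $d>\tau$. When $y=0$, she therefore ranks her whole menu in increasing order of the attribute. Her ranked vector has measure $\psi\Lambda$ on $\{y=0\}$ and some measure $\Gamma$ on $\{y=1\}$.

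Let $P_0$ have the same rankings as $P_1$. Give the agents from the mixture $g=1$. Give each other agent $g=0$ with probability $\bar\psi$, and $g=1$ otherwise. The two distributions of the data are

| | On $\{y=0\}$ | On $\{y=1\}$ |
|---|---|---|
| $2P_1$ | $\psi\Lambda$ | $\Gamma+\Lambda$ |
| $2P_0$ | $\bar\psi\Lambda$ | $\Gamma+(1-\bar\psi+\psi)\Lambda$ |

Their chi-squared divergence satisfies

$$
\chi^2(P_1\Vert P_0)\le\frac{\operatorname{var}(\psi)}{2\bar\psi}+\frac{\operatorname{var}(\psi)}{2(1-\bar\psi)}=\frac{\operatorname{var}(\psi)}{2\bar\psi(1-\bar\psi)}.
$$

The total variation distance between the samples is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}$. It can reach $1/2$ only if $n\chi^2\ge\log2$. ∎

Under Assumption 3, outcomes are bounded in absolute value by a constant $\bar Y$. The same bound holds when some of the equations are replaced by $y_i=0$.

**Lemma B.3.** *Let Assumption 3 hold. Let $\Phi_i(M,\mathbf y)$ be uniformly bounded functions of a menu and a vector in $[-\bar Y,\bar Y]^n$, with*

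$$
|\Phi_i(M,\mathbf y)-\Phi_i(M,\mathbf y')|\le C\Big\{\sum_{j\in M}|y_j-y_j'|+\frac1n\sum_j|y_j-y_j'|\Big\}.
$$

*Let $D_i(M,\mathbf y)$ be $\Phi_i(M,\mathbf y)$ minus its average over the menus of $i$ at fixed $\mathbf y$. Then, at the realized outcomes, $\sum_iD_i(M_i,\mathbf y)=O_p(\sqrt n)$.*

*Proof.* The functions $D_i$ satisfy the same bounds with larger constants. Run the Markov chain with transition matrix $\mathbf W$ from $j$, and let $\rho_{ji}$ be the mean of $b^{\tau_i}$, where $\tau_i$ is the hitting time of $i$. The number $\rho_{ji}$ does not depend on $M_i$. At most one node is first visited at each time, so

$$
\sum_i\rho_{ji}\le1/(1-b).\tag{B.1}
$$

Let $\mathbf y^{(i)}$ solve the system with equation $i$ replaced by $y_i=0$. It does not depend on $M_i$. The difference $\boldsymbol\Delta=\mathbf y-\mathbf y^{(i)}$ satisfies $|\Delta_i|\le\bar Y$ and $|\Delta_j|\le b\sum_lw_{jl}|\Delta_l|$ for $j\ne i$. Iterating gives $|\Delta_j|\le\bar Y\rho_{ji}$.

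Put $\xi_i=D_i(M_i,\mathbf y^{(i)})$, so that $E_i\xi_i=0$. Because $M_i$ is independent of $(\rho_{ji})_j$,

$$
\sum_iE|D_i(M_i,\mathbf y)-\xi_i|\le\frac Cn\sum_{i,j}E[\rho_{ji}]=O(1).
$$

For $l\ne i$, let $\mathbf y^{(i,l)}$ solve the system with equations $i$ and $l$ replaced by $y_i=y_l=0$. It does not depend on $M_l$, and the same iteration gives $|y^{(i)}_j-y^{(i,l)}_j|\le\bar Y\rho_{jl}$. Since conditional expectation minimizes squared error and $D_i$ is bounded,

$$
E[(\xi_i-E_l\xi_i)^2]\le E\big[\{\xi_i-D_i(M_i,\mathbf y^{(i,l)})\}^2\big]\le C\,E\Big[\sum_{j\in M_i}\rho_{jl}+\frac1n\sum_j\rho_{jl}\Big].
$$

By (B.1), the sum over $l\ne i$ is bounded uniformly in $i$. The term $l=i$ is also bounded. Lemma B.1 gives $E[(\sum_i\xi_i)^2]=O(n)$, which completes the proof. ∎
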